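# A Constant-Factor Approximation for Locating Capacitated Transhipment Facilities under Nested Contractor Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the selection of transhipment facilities with hard capacities when each facility is run by a contractor with its own tariff. We assume that the tariffs are *nested*: each facility measures delivery cost in its own metric, and any two of these metrics are pointwise comparable. Arbitrary per-kilometre rates on a common network are the main example. For splittable or unit demands we give a deterministic polynomial-time algorithm that respects every capacity and whose cost is within an absolute constant of the optimum. Capacities, opening costs and handling fees are arbitrary. To our knowledge, only logarithmic guarantees were available. For the Vehicle Routing Problem with Transhipment Facilities under nested tariffs, we obtain a constant factor when every stop requires its own round trip, and a constant factor plus twice the cost of a spanning tree for metric routing costs. In both cases a vehicle is overloaded by at most the largest demand, and not at all if demands are unit. Finally, if customers also have individual rates and demands are splittable and given in binary, no constant factor is possible unless P = NP.

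Keywords: *transhipment facilities, hard capacities, dual ascent, approximation algorithm*

## 1 Introduction

Many distribution networks entrust the last leg of a shipment to contractors. Goods travel from a depot to a transhipment facility, whose operator delivers them at an agreed tariff. Baldacci, Ngueveu and Wolfler Calvo (2017) modelled such networks as the Vehicle Routing Problem with Transhipment Facilities (VRPTF) and solved it by dual ascent and branch-and-cut-and-price. Their model visits a facility at most once, so each facility has a hard capacity. In their application, tariffs are fixed contract by contract and differ between facilities.

These two features together put the location and allocation decisions outside the existing approximation theory. Suppose that facility $j$ charges $s_j$ per pallet and kilometre. The assignment costs then violate the triangle inequality by an unbounded factor. A cheap contractor can take over the customers of a nearby expensive one, but the converse fails. Moreover, the cheap contractor may be full, and making room may require a long chain of reassignments. We show that a constant factor is nevertheless achievable, whatever the number and the spread of the rates.

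### 1.1 Literature review

For facility location with hard nonuniform capacities and a single metric, Pál et al. (2001) obtained the first constant factor by local search, and Bansal et al. (2012) reduced it to $5+\varepsilon$. An et al. (2017) gave a linear relaxation with constant integrality gap. Recently, Dabas (2026) obtained a factor $60/11+\varepsilon$ when a given number of customers may be left unserved. In our terms, this is the case of one free facility of rate zero, all other rates being equal. Zhao and Xiao (2026) combined hard capacities with shared cables, again in a single metric. For unrestricted assignment costs, greedy covering gives a logarithmic factor (Wolsey 1982, Bar-Ilan et al. 2001). We know of no better published bound for facility-dependent rates.

Other forms of heterogeneity have been studied. Byrka and Lewandowski (2019) treat customer-dependent concave costs without capacities. Bandyapadhyay et al. (2020) cover points with capacitated balls of different radii. Their constant factor requires equal opening costs, capacities monotone in the radius, and enlarged balls.

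We borrow several ideas. Raising a price until facilities are paid for, and then pruning, is the scheme of Jain and Vazirani (2001). Crediting a capacitated facility only for the residual demand it can take appears in Wolsey (1982) and Carnes and Shmoys (2015). Choosing disjoint balls, largest first, is used by Charikar and Panigrahy (2004). That facilities are substitutes in an assignment problem goes back to Shapley (1962).

### 1.2 Contributions of this paper

Our main result is a constant-factor approximation for hard capacities, nested tariffs and splittable demands (Theorem 1). The first stage is an ascent procedure that replaces opening costs by per-unit fees. It is valid for any cost matrix. The second stage treats facilities whose fees do not cover their opening cost. Such a facility can pass its spare capacity along a chain of increasingly cheap contractors. The dual prices along the chain stay close to its own fee, so chains of different fee levels never compete for capacity. We have not tried to make the constant small, and we report no computations.

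Section 2 defines the problem and states the main theorem. Sections 3 and 4 describe the two stages. Section 5 applies the result to the VRPTF, Section 6 gives the hardness result, and Section 7 concludes. All proofs are collected in the e-companion that follows the references.

## 2 Problem description and fee formulation

Let $V_C$ be a set of customers and $V_F=\{1,\dots,n_F\}$ a disjoint set of facilities. Customer $i$ has demand $q_i\ge1$, and $q(V_C)$ is the total demand. Facility $j$ has capacity $u_j$, opening cost $f_j$, per-unit handling fee $h_j$, and a metric $\rho_j$ on $V_C\cup V_F$. Zero distances are allowed. The tariffs are *nested* if

$$\rho_1\le\rho_2\le\dots\le\rho_{n_F}\quad\text{pointwise}.\tag{1}$$

All data are nonnegative integers given in binary. With $c_{ij}=\rho_j(i,j)$, the Facility Location problem with Nested Tariffs (FLNT) is

$$\min\ \sum_j f_jy_j+\sum_{i,j}(h_j+c_{ij})z_{ij}$$

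$$\text{s.t.}\quad\sum_j z_{ij}=q_i\ \ \forall i,\qquad \sum_i z_{ij}\le u_jy_j\ \ \forall j,\qquad z\ge0,\quad y\in\{0,1\}^{V_F}.$$

We write $\ell_j=\sum_i z_{ij}$ for the *load* of $j$, $c(z)=\sum c_{ij}z_{ij}$, and $OPT$ for the optimal value. Given a metric $r$, condition (1) covers the following cases.

a) *Contractor rates:* $\rho_j=s_jr$ with arbitrary $s_j\ge0$.

b) *Distance discounts:* $\rho_j=g_j(r)$, where $g_1\le g_2\le\cdots$ are nondecreasing, concave and zero at zero.

c) *Service levels:* a customer accepts only facilities of at least a given level. Take $\rho_j(a,b)=r_{ab}+M(\chi_j(a)+\chi_j(b))$ for $a\neq b$, where $M$ is large and $\chi_j$ indicates the customers who do not accept $j$.

**Theorem 1** *There is a deterministic polynomial-time algorithm that, for every feasible FLNT instance, returns a feasible solution with integer $z$ and cost at most $\gamma\,OPT$, where $\gamma=25600$.*

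One transportation problem on the facilities with $f_j=0$ detects whether $OPT=0$, so we assume $OPT\ge1$.

The algorithm works with the following transportation problem. Add a *dummy* facility with zero costs $c_{ij}$ and capacity $q(V_C)+1$. Give it a fee $v$, and give each real facility a fee $t_j\ge 0$. Let $F(t;v)$ be the minimum of $c(z)$ plus the per-unit fees, over all assignments that respect the capacities. Opening costs and handling fees are ignored. A fee $t_j\ge v$ has the same effect as removing $j$, which we denote by $t_j=\infty$. We write $t[o\to a]$ for $t$ with entry $o$ replaced by $a$.

Regard $v$ as one more entry of $t$. By duality, $F$ is the maximum over *price vectors* $\pi\ge t$ of

$$D(\pi,t)=\sum_i q_i\min_j(c_{ij}+\pi_j)-\sum_j u_j(\pi_j-t_j).\tag{2}$$

The following properties are classical.

**Lemma 1**

*(a) $F$ is nondecreasing and concave. Adding $a$ to all fees, including $v$, adds $a\,q(V_C)$ to $F$. Multiplying them by $a\ge1$ multiplies $F$ by at most $a$.*

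*(b) The increase in $F$ caused by raising one fee between two given values is nondecreasing in the other fees.*

*(c) If $\pi$ is optimal in (2) and some fees are lowered, the new problem has an optimal price vector $\pi'\le\pi$.*

## 3 Ascent procedure

The *levels* are the numbers $v_0,2v_0,4v_0,\dots,v_{\max}$, where $v_0=1/q(V_C)$. Here $v_{\max}$ is the first such number exceeding $10U$, with $U=\sum_jf_j+q(V_C)\max_{i,j}(h_j+c_{ij})\ge OPT$.

Step 1. *Initialization.* Declare all facilities inactive and set $t_j=\infty$ for all $j$.

Step 2. *Activation.* For each level $v$ in increasing order, test each inactive facility $o$ in turn for
$$F(t;v)-F(t[o\to h_o];v)>f_o.\tag{3}$$
If (3) holds, declare $o$ active with level $v_o=v$, and set $t_o=v/4$.

Step 3. *Final fees.* Discard the inactive facilities. Set $\theta_j=32v_j=128t_j$ for the others, and let $W=F(\theta;64v_{\max})$.

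**Lemma 2**

*(a) $W\le640\,OPT$, and $W$ is attained by an assignment $z^0$ that does not use the dummy.*

*(b) Every active facility $o$ satisfies $h_o<v_o$, $f_o<v_ou_o$ and*
$$F(\theta;v_o)-F(\theta[o\to h_o];v_o)>f_o.\tag{4}$$

From now on, $\pi$ is a fixed optimal price vector for $W$, and $\alpha_i=\min_j(c_{ij}+\pi_j)$. By complementary slackness, $\alpha_i=c_{ij}+\pi_j$ if $z^0_{ij}>0$, and $\pi_j=\theta_j$ if $j$ is not full in $z^0$. We attach to each unit assigned from $i$ to $j$ the *budget*

$$\omega_{ij}=c_{ij}+\theta_j+(c_{ij}+\pi_j-\alpha_i).$$

All three terms are nonnegative. The last is the reduced cost.

## 4 Selecting the facilities

In a given assignment, facility $j$ is *paid* if $\theta_j\ell_j\ge f_j$, and *unpaid* if $0<\theta_j\ell_j<f_j$. The remaining facilities have no load and are not opened. Paid facilities can be opened at the expense of their fees, so this section is about the unpaid ones.

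### 4.1 Promotion

Start with $z=z^0$. An unpaid facility $o$ is *promotable* if some assignment $z'$ satisfies the following conditions.

- The load of $o$ is $f_o/\theta_o$.
- The other unpaid facilities of level $v_o$ have no more load than in $z$.
- All remaining loads are unchanged.
- $c(z')\le c(z)+f_o$.

This is a minimum-cost flow test. While a promotable facility exists, replace $z$ by such a $z'$. In the rest of the section, $z$, $\ell_j$ and "unpaid" refer to the resulting assignment.

**Lemma 3**

*(a) $\sum_j\theta_j\ell_j\le W$, $\ c(z)+\sum_j\theta_j\ell_j\le2W$, and $\sum_{i,j}\omega_{ij}z_{ij}\le3W$.*

*(b) If $o$ is unpaid, then $\pi_o=\theta_o$, and $\theta_o\le\pi_j+\rho_j(j,o)$ for every active $j\le o$.*

### 4.2 Relief paths

Inequality (4) says that an unpaid facility could save more than its opening cost. The next lemma finds a corresponding amount of budget close to that facility.

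**Lemma 4** *For every unpaid facility $o$, one can compute in polynomial time a family of* relief paths *$P=(j_0=o,i_1,j_1,\dots,i_e,j_e)$, $e\ge1$, each made of distinct customers and active facilities. Each path has a weight $\lambda_P>0$, a value $0<w_P\le v_o$ and an index $1\le k\le e$, and the following hold.*

*(a) For each pair $(i,j)$, the paths with $(i_l,j_l)=(i,j)$ for some $l$ have total weight at most $z_{ij}$. Moreover, $\ell_o+\sum_P\lambda_P\le u_o$.*

*(b) $\sum_P\lambda_Pw_P\ge\frac{31}{32}f_o$.*

*(c) $h_o+\sum_{l=1}^{e}c_{i_lj_{l-1}}+\sum_{l=1}^{e-1}\omega_{i_lj_l}\le4w_P$.*

*(d) $\sum_{l=k}^{e}\omega_{i_lj_l}\ge w_P/2$, and $\alpha_{i_l}\ge w_P/2$ for $k\le l\le e$.*

We call $i_k,\dots,i_e$ the *charged customers* of $P$. A facility $j_l$ with $l<e$ is a *relay* of $P$ if its number is smaller than those of $j_0,\dots,j_{l-1}$. Thus $o$ is the first relay, and each later relay has a tariff no higher than any facility before it. The last relay is $\kappa(P)=\min\{j_0,\dots,j_{e-1}\}$.

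Let $j$ be a relay of $P$, and let $j'\ne o$ be an unpaid facility with $j'\ge j$. To *absorb one unit from $j'$ through $(P,j)$*, perform two operations.

1. *Shifts.* For each relay $j_l\ne o$ up to and including $j$, move one unit of customer $i_l$ from $j_l$ to the preceding relay.
2. *Transfer.* Move one unit of any customer from $j'$ to $j$.

The load of $o$ rises by one, that of $j'$ falls by one, and all other loads are unchanged. Fractional amounts are absorbed proportionally.

**Lemma 5** *Let $P$ be a relief path of $o$.*

*(a) For $1\le l\le e$ we have $\alpha_{i_l}\le36v_o$, and $\rho_g(o,i_l)\le4w_P$ for every $g\le\min\{j_0,\dots,j_{l-1}\}$.*

*(b) Every relay $j$ satisfies $\rho_j(o,j)\le4w_P$ and $28v_o\le\pi_j\le36v_o$. No relay other than $o$ is unpaid.*

*(c) Absorbing a unit from $j'$ through $(P,j)$ increases $c(z)+h_o\ell_o$ by at most $8w_P+\rho_j(o,j')$.*

### 4.3 Facilities of the same level

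Sort the relief paths of an unpaid facility $o$ by nondecreasing $\kappa(P)$. By Lemma 4(b), their total weight is at least $31f_o/\theta_o$. Call the first $f_o/\theta_o$ of this weight the *reserve*, splitting one path into two copies if needed. Call the other paths *ordinary*. Since $w_P\le v_o$,

$$\sum_{P\text{ ordinary}}\lambda_Pw_P\ge\tfrac{15}{16}f_o.\tag{5}$$

Let $\kappa_o\le o$ be the largest $\kappa(P)$ in the reserve, and define

$$B_o=\{i\in V_C:\rho_{\kappa_o}(o,i)\le4v_o\}.$$

By Lemma 5(a), all customers of ordinary paths lie in $B_o$.

Within each level, scan the unpaid facilities by nondecreasing $\kappa_o$. A facility becomes a *leader* if its set $B_o$ is disjoint from those of the earlier leaders of that level. Otherwise it joins the *group* of one earlier leader whose set it meets. Let $L_o$ be the total load of the group of leader $o$, including $o$.

**Lemma 6** *Let $o$ be a leader. Every member $o'$ of its group satisfies $o'\ge\kappa_o$ and $\rho_{\kappa_o}(o,o')\le8v_o$. The reserve of $o$ suffices to absorb the whole load of the other members, at cost at most $16v_o$ per unit, shifting only customers of $B_o$.*

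### 4.4 Facilities of different levels

Let $o$ and $o'$ be leaders with $v_o>v_{o'}$. An ordinary path of $o$ is *eligible* for $o'$ if it shares a charged customer with an ordinary path of $o'$. The next lemma is the key step. When two leaders compete for the same budget, the one with the higher fee has access to the cheaper contractor.

**Lemma 7** *If $P$ is eligible for $o'$, then $w_P\le72v_{o'}$ and $\kappa(P)<\kappa_{o'}$. Load of any member of the group of $o'$, including $o'$, can be absorbed through $(P,\kappa(P))$ at cost at most $28\theta_{o'}$ per unit.*

The algorithm ends as follows.

Step 1. Open every paid facility.

Step 2. Scan the leaders by nonincreasing level. For leader $o'$, consider the unused weight on the eligible paths of the leaders already opened.

(i) If this weight is at least $L_{o'}$, use $L_{o'}$ of it to absorb the whole group. No member is opened.

(ii) Otherwise, mark all this weight as used without moving any load. Open $o'$, and absorb the other members of its group with its reserve.

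Step 3. Return an optimal integer assignment to the opened facilities.

## 5 Consequences for the VRPTF

In the VRPTF, vehicles of capacity $Q\ge q_{\max}=\max_iq_i$ leave a depot $0$. Each customer is either visited or assigned entirely to a visited facility, at cost $d_{ij}$. No facility is visited twice. The objective is the sum of the routing costs $r_{ab}$ and the assignment costs, and its optimal value is $z^*$. We write $R_a=r_{0a}$.

**Theorem 2** *Suppose that every customer may be assigned to every facility, with $d_{ij}=q_i(h_j+\rho_j(i,j))$ and nested tariffs. In polynomial time one can find routes of load at most $Q+q_{\max}$, and at most $Q$ for unit demands, that satisfy all other constraints and cost at most:*

*(a) $\gamma z^*$, if $r_{ab}=R_a+R_b$ for all $a\ne b$, so that every stop requires its own round trip;*

*(b) $2\gamma z^*+2\,MST$, if $r$ is any metric, where $MST$ is the routing cost of a minimum spanning tree on all nodes.*

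The routing metric need not be related to the tariffs.

## 6 Tariffs that also depend on the customer

In Theorem 1, the price of an order is proportional to its size. The next result shows that arbitrary customer multipliers cannot be added to the model.

**Theorem 3** *Replace the unit costs of the FLNT by $m_is_jr_{ij}$, where $m_i$ depends on the customer, $s_j$ depends on the facility, and $r$ is the distance on a line. With splittable demands given in binary, this problem has no polynomial-time constant-factor approximation unless P = NP, even if $m_i$ takes only two values.*

## 7 Conclusions

We have shown that facility location with hard capacities and splittable demands admits a constant-factor approximation under nested tariffs, and in particular under arbitrary contractor rates. The algorithm needs only minimum-cost flow computations and path decompositions. The guarantee cannot survive the addition of arbitrary customer multipliers.

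We have not removed the spanning tree term from Theorem 2(b). Whether this is possible when routing costs and tariffs derive from one metric remains open. So does the approximability of the problem in Theorem 3 with unit demands.

## References

Altinkemer, K., B. Gavish. 1987. Heuristics for unequal weight delivery problems with a fixed error guarantee. *Operations Research Letters* **6** 149–158.

An, H.-C., M. Singh, O. Svensson. 2017. LP-based algorithms for capacitated facility location. *SIAM Journal on Computing* **46** 272–306.

Baldacci, R., S. U. Ngueveu, R. Wolfler Calvo. 2017. The vehicle routing problem with transhipment facilities. *Transportation Science* **51** 592–606.

Bandyapadhyay, S., S. Bhowmick, T. Inamdar, K. Varadarajan. 2020. Capacitated covering problems in geometric spaces. *Discrete & Computational Geometry* **63** 768–798.

Bansal, M., N. Garg, N. Gupta. 2012. A 5-approximation for capacitated facility location. *Proc. ESA*, 133–144.

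Bar-Ilan, J., G. Kortsarz, D. Peleg. 2001. Generalized submodular cover problems and applications. *Theoretical Computer Science* **250** 179–200.

Byrka, J., M. Lewandowski. 2019. Concave connection cost facility location and the star inventory routing problem. arXiv:1912.00770.

Carnes, T., D. B. Shmoys. 2015. Primal-dual schema for capacitated covering problems. *Mathematical Programming* **153** 289–308.

Charikar, M., R. Panigrahy. 2004. Clustering to minimize the sum of cluster diameters. *Journal of Computer and System Sciences* **68** 417–441.

Dabas, R. 2026. A constant-factor approximation for capacitated facility location with outliers. arXiv:2611.04094.

Dinur, I., D. Steurer. 2014. Analytical approach to parallel repetition. *Proc. STOC*, 624–633.

Jain, K., V. V. Vazirani. 2001. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* **48** 274–296.

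Pál, M., É. Tardos, T. Wexler. 2001. Facility location with nonuniform hard capacities. *Proc. FOCS*, 329–338.

Shapley, L. S. 1962. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly* **9** 45–48.

Shmoys, D. B., É. Tardos. 1993. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* **62** 461–474.

Wolsey, L. A. 1982. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* **2** 385–393.

Zhao, J., M. Xiao. 2026. A constant-factor approximation for capacitated-cable facility location with hard facility capacities. arXiv:2611.40341.

# e-companion

## 8 Proofs of statements

**Proof of Lemma 1.** Part (a) holds because $F$ is a minimum of affine functions of the fees, with nonnegative constant terms and nonnegative coefficients summing to $q(V_C)$.

Let $\wedge$ and $\vee$ denote the componentwise minimum and maximum, and let $\pi\ge t$ and $\pi'\ge t'$. For each $i$, the value of $\min_j(c_{ij}+\cdot)$ at $\pi\wedge\pi'$ is the smaller of its values at $\pi$ and $\pi'$. Its value at $\pi\vee\pi'$ is at least the larger. The rest of (2) is linear, so

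$$D(\pi\wedge\pi',t\wedge t')+D(\pi\vee\pi',t\vee t')\ge D(\pi,t)+D(\pi',t').$$

Taking $\pi$ and $\pi'$ optimal shows that $F$ is supermodular, which gives (b). If also $t'\le t$, the same inequality shows that $\pi\wedge\pi'$ is optimal for $t'$, which gives (c). □

**Proof of Lemma 2.** (a) Let $O$ be the open set of an optimal solution and $C^*$ its assignment cost, including handling. Let $F^*(v)$ be the value of $F$ with fees $h_j$ on $O$, fee $\infty$ on the other facilities, and dummy fee $v$. Then $0\le F^*(v)\le C^*$.

Let $t$ be the fee vector at the end of Step 2. For a level $v$, put

$$t^v_j=\min\{t_j,\,h_j+v/2\}\quad(j\in O),\qquad t^v_j=t_j\quad(j\notin O).$$

Initially, $F(t^{v_0};v_0)\le v_0\,q(V_C)=1\le OPT$. For each level $v<v_{\max}$, we pass from $(t^v;v)$ to $(t^{2v};2v)$ in two moves.

The first move raises the dummy fee. We have

$$F(t^v;2v)-F(t^v;v)\le4\big[F(t^v;v)-F(t^v;\tfrac34v)\big]\le4\big[F^*(\tfrac v2)-F^*(\tfrac v4)\big].$$

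The first inequality is concavity. For the second, use Lemma 1(b) to raise the fees to $h_j+v/2$ on $O$ and to $\infty$ elsewhere, and then subtract $v/2$ from all fees. These bounds telescope to at most $4C^*$.

The second move raises the fees on $O$ one at a time, with dummy fee $2v$. Fix $o\in O$ and suppose that its fee changes at level $v$, so that $h_o+v/2<t_o$.

- If $o$ is active, then $v<v_o/2$. Hence $2v\le v_o/2$, and $o$ failed test (3) at level $\bar v=v_o/2$.
- If $o$ is inactive, it failed the test at level $\bar v=v_{\max}\ge2v$.

Let $\bar t\ge t$ be the fee vector at that failed test. By Lemma 1(b), each increase caused by $o$ is at most the increase of $a\mapsto F(\bar t[o\to a];\bar v)$ over the same interval of fees. These intervals lie in $[h_o,\infty)$ and do not overlap. Since the test failed, the increases caused by $o$ total at most $f_o$.

Finally, $t^{v_{\max}}_j\ge\min\{t_j,v_{\max}/2\}$ for all $j$. Therefore

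$$F(t;v_{\max}/2)\le F(t^{v_{\max}};v_{\max})\le OPT+4C^*+\sum_{o\in O}f_o\le5\,OPT.$$

Multiplying all fees by 128 gives $W\le640\,OPT<64v_{\max}$. An integer optimal assignment thus sends nothing to the dummy.

(b) When $o$ is activated, every other facility $j$ either has fee $v_j/4\le\theta_j$ or is inactive. In the latter case we may take its fee to be $v_o$, and it is later either discarded or given a fee $\theta_j\ge v_o$. With dummy fee $v_o$, the fees $\infty$ and $\theta_o$ are equivalent for $o$. So (3) and Lemma 1(b) give (4).

The left side of (4) is zero if $h_o\ge v_o$. It is always at most $v_ou_o$, because the load of $o$ can be sent to the dummy. This gives the other two inequalities. □

**Proof of Lemma 3.** Each promotion makes one more facility paid, and paid facilities keep their loads. Hence there are at most $n_F$ promotions. A facility that is unpaid at any time was unpaid in $z^0$. Its load there was positive and less than $f_o/\theta_o<u_o$, so $\pi_o=\theta_o$. Choose $i$ with $z^0_{io}>0$. For $j\le o$, condition (1) gives

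$$\theta_o+\rho_o(i,o)=\alpha_i\le\pi_j+\rho_j(i,j)\le\pi_j+\rho_o(i,o)+\rho_j(o,j).$$

This proves (b).

A promotion changes loads only at facilities with the same fee and the same price. It therefore preserves both $\sum\theta_j\ell_j\le W$ and $\sum\pi_j\ell_j$. Promoted facilities stay paid, so $c(z)-c(z^0)\le\sum\theta_j\ell_j\le W$. The total reduced cost is zero for $z^0$, and so equals $c(z)-c(z^0)$ for $z$. Since $c(z^0)+\sum\theta_j\ell_j=W$, part (a) follows. □

**Proof of Lemma 4.** *Decomposition.* Let $z'$ attain $F(\theta[o\to h_o];v_o)$. Send flow $|z'_{ij}-z_{ij}|$ from $j$ to $i$ if $z'_{ij}>z_{ij}$, and from $i$ to $j$ otherwise. This flow is conserved at the customers. Decompose it into cycles and simple paths, each path going from a facility with more load in $z'$ to one with more load in $z$.

Keep the paths $P=(j_0=o,i_1,j_1,\dots,i_m,j_m)$ that start at $o$, with their weights $\lambda_P$. They avoid the dummy, since $z$ does not use it. Their total weight is the excess, if any, of the load of $o$ in $z'$ over $\ell_o$. Thus (a) holds, and it remains true when paths are shortened or discarded.

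For such a path, put $a_1=h_o+c_{i_1o}$, $a_l=c_{i_lj_{l-1}}$ for $l\ge2$, $b_l=c_{i_lj_l}$ and $\omega_l=\omega_{i_lj_l}$. Let $p_i=\min\{\alpha_i,v_o\}$. Define

$$H_l=g_P+\sum_{s\le l}a_s-\sum_{s<l}b_s,$$

where $g_P$ is the largest real number for which

$$H_l\le p_{i_l}\quad(1\le l\le m),\qquad H_m\le b_m+\theta_{j_m}.\tag{6}$$

*Total gain.* For each path, choose a tight inequality in (6) and modify $z'$ by the amount $\lambda_P$ as follows.

- If $H_l=p_{i_l}$, move $i_s$ from $j_{s-1}$ to $j_s$ for all $s<l$. Remove $i_l$ from $j_{l-1}$ and reject it at unit cost $p_{i_l}$.
- If $H_m=b_m+\theta_{j_m}$, move $i_s$ from $j_{s-1}$ to $j_s$ for all $s\le m$.

In both cases the cost changes by $\lambda_Pg_P$. Capacities are respected, since the load of $j_m$ never rises above its load in $z$. At most $\ell_o$ units remain at $o$, and we send them to the dummy.

By Lemma 1(c), $F(\theta;v_o)$ has an optimal price vector $\pi'\le\pi$. Its dummy price is $v_o$, because the dummy is never full. Hence $\min_j(c_{ij}+\pi'_j)\le p_i$ for all $i$. By weak duality, the modified assignment, with its rejections, costs at least $F(\theta;v_o)$. Now (4) and $\theta_o\ell_o<f_o$ give

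$$\sum_P\lambda_Pg_P\ge f_o-v_o\ell_o\ge\tfrac{31}{32}f_o.\tag{7}$$

Discard the paths with $g_P\le0$.

*Truncation.* By (6), $H_k\le\sum_{l=k}^mb_l+\theta_{j_m}\le\sum_{l=k}^m\omega_l$ for every $k$. Start with $k=1$, where $H_1\ge g_P>0$. Let $e\ge k$ be the first index with $\sum_{l=k}^e\omega_l\ge H_k/2$. If some $l$ with $k<l\le e$ has $H_l\ge2H_k$, replace $k$ by the first such $l$ and repeat. Otherwise stop, cut $P$ after $j_e$, and set $w_P=H_k$.

We have $g_P\le w_P\le v_o$, so (7) gives (b). For $k\le l\le e$, the choice of $e$ gives $\alpha_{i_l}\ge H_l\ge H_k-\sum_{s=k}^{l-1}b_s\ge w_P/2$. This proves (d).

From a starting index $k'$ up to, but excluding, the next starting index or the final $e$, the $\omega_l$ sum to less than $H_{k'}/2$. The starting values at least double each time, so $\sum_{l<e}\omega_l\le w_P$. Since $H_e<2w_P$, we also get $\sum_{l\le e}a_l\le H_e+\sum_{l<e}b_l\le3w_P$. This proves (c). □

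**Proof of Lemma 5.** By (1), an edge $(i,j)$ has $\rho_g$-length at most $c_{ij}$ whenever $g\le j$. The distance bounds in (a) and (b) follow from the triangle inequality and Lemma 4(c).

Along $P$ we have $\alpha_{i_l}\le\pi_{j_{l-1}}+c_{i_lj_{l-1}}$ and $\pi_{j_l}\le\alpha_{i_l}+\omega_{i_lj_l}$. Start from $\pi_o=32v_o$ and apply Lemma 4(c). This bounds $\alpha_{i_l}$ for $l\le e$, and $\pi_{j_l}$ for $l<e$, by $36v_o$.

A relay $j$ satisfies $j\le o$, so Lemma 3(b) gives $\pi_j\ge28v_o$. If $j=j_l$ with $l\ge1$, then $\theta_j\le\omega_{i_lj_l}\le4v_o<\pi_j$. By Lemma 3(b), $j$ is not unpaid.

For (c), let $j_a$ and $j_b$ be consecutive relays. None of $j_a,\dots,j_{b-1}$ has a number smaller than $j_a$. Hence $c_{i_bj_a}$ is at most the total cost of the edges of $P$ between $j_a$ and $i_b$. These segments are disjoint, so the shifts and the fee $h_o$ together cost at most $4w_P$. Transferring a unit of customer $i$ costs

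$$\rho_j(i,j)-\rho_{j'}(i,j')\le\rho_j(j,j')\le4w_P+\rho_j(o,j').\qquad\square$$

**Proof of Lemma 6.** A member $o'\ne o$ has $o'\ge\kappa_{o'}\ge\kappa_o$. A customer in $B_o\cap B_{o'}$ shows that $\rho_{\kappa_o}(o,o')\le8v_o$. Both claims are trivial for $o'=o$.

On each reserve path, absorb through the first relay $j\le\kappa_o$. All earlier facilities on the path have numbers above $\kappa_o$, so the shifted customers lie in $B_o$ by Lemma 5(a). By Lemma 5(c), a unit costs at most $16v_o\le\theta_o$. By Lemmas 4(a) and 5(b), absorptions of total amount up to $f_o/\theta_o$ can be performed together.

If $L_o\ge f_o/\theta_o$, absorbing $f_o/\theta_o-\ell_o$ units would show that $o$ is promotable. Hence $L_o<f_o/\theta_o$, and the reserve suffices. □

**Proof of Lemma 7.** Let $P$ belong to $o$, and write $v=v_o$ and $v'=v_{o'}\le v/2$. Let $i\in B_{o'}$ be the shared charged customer. Lemma 4(d) for $P$ and Lemma 5(a) for $o'$ give $w_P\le2\alpha_i\le72v'$.

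Let $g=\kappa_{o'}$, which is a relay of a reserve path of $o'$. Suppose that $g\le\kappa(P)$. Then $g\le o$, and

$$\rho_g(g,o)\le\rho_g(g,o')+\rho_g(o',i)+\rho_g(i,o)\le4v'+4v'+4v.$$

Lemmas 3(b) and 5(b) now give

$$32v=\theta_o\le\pi_g+\rho_g(g,o)\le44v'+4v\le26v,$$

a contradiction. Thus $\kappa(P)<\kappa_{o'}$.

By Lemma 6, every member $o''$ of the group of $o'$ has $o''>\kappa(P)$, so absorption is allowed. Passing through $i$ and $o'$ gives $\rho_{\kappa(P)}(o,o'')\le4w_P+4v'+8v'$. By Lemma 5(c), a unit costs at most $12w_P+12v'\le876v'\le28\theta_{o'}$. □

**Proof of Theorem 1.** *Feasibility.* We check that all absorptions of Section 4.4 can be applied to $z$ simultaneously.

- The shifts of one leader remove at most $z_{ij}$ from each pair $(i,j)$, by Lemma 4(a).
- Two leaders of the same level shift different customers, because their sets $B_o$ are disjoint.
- Two leaders of different levels shift units out of different facilities, by Lemma 5(b), because the intervals $[28v,36v]$ of different levels are disjoint.
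- Transfers remove units from unpaid facilities that are not opened. By Lemma 5(b), no shift involves these facilities.

Only opened leaders gain load, and they stay within capacity by Lemma 4(a). Every other unpaid facility is emptied. The result is a feasible assignment to the opened facilities.

*Assignment cost.* Since $h_j\le\theta_j$, the cost of $z$ including handling is at most $2W$. Each unit of load of an unpaid facility $j$ is absorbed at most once, at cost at most $28\theta_j$. The assignment therefore costs at most $30W$. Step 3 makes it integer without increasing its cost.

*Opening cost.* The paid facilities cost at most $W$. For the opened leaders, we bound the sum of $\lambda_Pw_P$ over their ordinary paths.

When a leader $o'$ is scanned, at most $L_{o'}$ weight becomes used, on paths with $w_P\le72v_{o'}=\frac94\theta_{o'}$. The groups are disjoint, so the fully used paths contribute at most $\frac94W$.

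Now consider the ordinary paths that end with some unused weight. Two such paths of different opened leaders share no charged customer. For equal levels, this holds because the sets $B_o$ are disjoint. For different levels, the path of higher level would have been eligible for the other leader, and hence fully used in case (ii). By Lemmas 4(a), 4(d) and 3(a), these paths contribute at most $2\sum\omega_{ij}z_{ij}\le6W$.

By (5), the opened leaders cost at most $\frac{16}{15}\left(\frac94+6\right)W\le9W$. The total cost is at most $40W\le25600\,OPT$.

*Running time.* The number of levels is polynomial in the input length. The numbers $f_o/\theta_o$ have a common denominator that is a power of two of polynomial length. If basic flows are used in the promotions, all entries of $z$ keep this denominator. The algorithm thus performs polynomially many flow computations and decompositions on numbers of polynomial length. □

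**Proof of Theorem 2.** Build an FLNT instance with $u_j=Q$. To represent direct service, add for each customer $i$ a facility $\bar\imath$ of capacity $q_i$, with no handling fee, located at $i$ in all metrics. Its own metric equals $M$ between any two distinct original nodes. For $M$ large, of polynomial length, condition (1) holds with these facilities placed last. Moreover, no integer solution of cost at most $\gamma\,OPT$ assigns another customer to $\bar\imath$.

For (a), give each facility $a$ the opening cost $2R_a$. Then $OPT\le z^*$.

For (b), use zero opening costs, add $4R_a/Q$ to each handling fee, and scale the data to integers. A route that leaves loads $\ell_a$ has length at least $2\max_aR_a\ge\frac2Q\sum_a\ell_aR_a$. Hence $OPT\le2z^*$ in the original scale.

Apply Theorem 1. With unit demands no customer is split. Otherwise use the rounding of Shmoys and Tardos (1993). It turns a fractional assignment into a single-source assignment to the same facilities, of no greater cost, with loads at most $u_j+q_{\max}$.

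In (a), serve each used node by a round trip.

In (b), serve each node with $\ell_a>Q$ by a round trip, of cost $2R_a\le4\ell_aR_a/Q$. The other used nodes and the depot lie on a tour of length at most $2\,MST$. The method of Altinkemer and Gavish (1987) partitions a tour into routes of load at most $Q$, visiting each node once, at an additional cost of at most $\frac4Q\sum_a\ell_aR_a$. The added handling fees pay for both the round trips and this term. □

**Proof of Theorem 3.** Take a set cover instance with elements $1,\dots,n$ and nonempty sets $S_1,\dots,S_p$ that together cover all elements. For each element $t$, define

$$N=p+1,\quad \Delta_t=N^{n-t},\quad G=2pnN^n,\quad X_t=pG^t,\quad \sigma_t=\frac1{2nN^nX_t}.$$

At each point $k=1,\dots,p$ of the line, place:

- a customer $a_k$ with demand $\sum_{t\in S_k}\Delta_t$ and multiplier $p/\sigma_n$;
- a facility $o_k$ with opening cost 1, rate $p$ and capacity equal to that demand;
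- for each $t\in S_k$, a free facility $(k,t)$ with rate $\sigma_t$ and capacity $\Delta_t$.

At the point $-X_t$, place a customer $b_t$ with demand $\Delta_t$ and multiplier 1. All numbers have polynomial length and can be scaled to integers.

Given a cover of size $K$, open the corresponding facilities $o_k$ and all free facilities. Serve $a_k$ by $o_k$ if $S_k$ is in the cover, and by the free facilities at $k$ otherwise. Serve each $b_t$ by a facility $(k,t)$ with $S_k$ in the cover, at cost at most $2\Delta_t\sigma_tX_t\le1/n$. The total cost is at most $K+1$.

Conversely, take a solution of cost less than $p$, which we may assume to be integer. A unit costs at least $p$ if it is sent to $a_k$ from another point, or to $b_t$ from some $o_k$, or to $b_t$ from some $(k,t')$ with $t'<t$. None of these assignments can occur.

The facilities $(k,t')$ with $t'>t$ have total capacity less than $p\Delta_t/(N-1)=\Delta_t$. Hence some facility $(k,t)$ serves part of $b_t$. The free facilities at $k$ then cannot serve all of $a_k$, so $o_k$ is open. The open facilities $o_k$ therefore define a cover whose size is at most the cost of the solution. For a solution of cost at least $p$, the family of all sets is such a cover.

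A constant-factor approximation would thus give one for set cover, which is impossible unless P = NP (Dinur and Steurer 2014). □
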